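# Robust Optimization using Sets of Good Models without a Complexity Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Our aim is to determine how many near-optimal models a robust policy must be protected against. Tulabandhula and Rudin (2014) build uncertainty sets from all quantile models whose training loss is within a Rademacher average of the minimum. We show that the Rademacher term is unnecessary. For every model class, however rich, a loss tolerance of order $\sqrt{\log(n/\delta)/n}$ gives nominal coverage with probability $1-\delta$ over the $n$ training examples. The guarantee holds simultaneously under every covariate shift that the class can represent. It needs no held-out data or stability assumption, and it has no error term for the dimension, the number of shifts or their severity. The order $\sqrt{\log n/n}$ is sharp for our sets. Pooling the good models of polynomially many half-samples lowers the tolerance to order $\log(n/\delta)/n$. This second result rests on a reverse hypercontractive inequality for subsampling.

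## 1. Introduction

A decision maker who forecasts the inputs of an optimization problem usually finds many models that fit the past about equally well. This is the Rashomon effect of Breiman (2001). Tulabandhula and Rudin (2014) proposed making the policy robust to the predictions of all these "good" models. They call a model good if its training loss exceeds the minimum by at most

$$
2\mathcal R_S(l\circ\mathcal B_0)+4M\sqrt{\frac{\log(3/\delta)}{2n}},\tag{1}
$$

where $\mathcal R_S$ is the empirical Rademacher average, $\mathcal B_0$ is the model class and $M$ bounds the loss $l$. The first term ensures that the best-in-class model is good. A policy, however, is feasible as soon as the future *outcome* lies in the uncertainty set, whichever model put it there. Does robustness need the Rademacher term at all? If not, how small can the tolerance be?

As an example, consider a retailer who must stock $m$ stores. The retailer fits quantile models of demand $y$ given features $x$, and plans for all demands between the lowest and highest predictions of the good models. The same training sample will support many decisions, so the guarantee should hold for the sample actually drawn. The next decision may concern only coastal stores, or mostly hot days. The guarantee should therefore survive a reweighting of the features, even one chosen after looking at the data. There are several ways to proceed.

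- **Using one fitted model per quantile.** Coverage under a $d$-dimensional family of reweightings can fall short of its target, by an amount that grows with $d$ and with the severity of the reweighting.
- **Using models refitted with the new observation.** Conformal methods remove the shortfall, but only on average over training samples.
- **Using all models within the tolerance (1).** For a rich class this tolerance decays slowly, or not at all.
- **Using a tolerance that ignores the class.** This is the subject of this paper, and we give two constructions.

**(a)** The first uses the good models of the full sample, with tolerance of order $\sqrt{\log(n/\delta)/n}$. Theorem 4.1 gives nominal coverage under all representable reweightings at once. Theorem 4.2 shows that the order, including the $\log n$, cannot be improved.

**(b)** The second pools the good models of random half-samples, with tolerance of order $\log(n/\delta)/n$. Theorem 5.1 gives the same guarantee. Theorems 6.1 and 6.2 show that the resulting sets are small, for a class of infinite VC dimension and for linear models.

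Section 2 reviews earlier work and Section 3 defines the constructions. Sections 4 and 5 state the robustness guarantees, and Section 6 bounds the size of the sets. Proofs are in Section 7, and Section 8 concludes.

## 2. Background Literature

Our starting point is Theorem 7.1 of Tulabandhula and Rudin (2014). It uses the tolerance (1), together with a known bound on the distance between the best-in-class and true conditional quantiles (their Assumption B). Its guarantee averages over the training sample and does not address shifts. Fisher, Rudin and Dominici (2019) avoid an explicit complexity term by measuring loss against a prespecified reference model. Their set still contains the best-in-class model, so it must absorb any amount by which the empirical minimizer overfits. Bonasera and Pisinger (2026) use Rashomon sets of trees as uncertainty sets.

With held-out data, coverage for the realized sample is well understood (Vovk, 2012; Hong, Huang and Lam, 2021), including under one given shift (Park et al., 2022; Pournaderi, 2026). Without held-out data, full conformal prediction can fail to have this property (Bian and Barber, 2023). Algorithmic stability restores it (Liang and Barber, 2025).

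Two results on families of shifts are closest to ours. Gibbs, Cherian and Candès (2025) obtain nominal coverage under every nonnegative weight $w$ in a linear class, on average over the sample. Duchi (2025), sharpening Jung et al. (2023), obtains coverage for the realized sample, simultaneously over bounded weights in a $d$-dimensional class. His bound has a shortfall of order $\sqrt{d\log n/(n\,\mathbb Ew)}$. Our guarantee holds for the realized sample, has no shortfall, and allows nonlinear and infinite-dimensional classes. Dependence on $d$ is unavoidable if overcoverage also counts as error (Areces et al., 2024). Feasibility concerns only undercoverage, and we measure conservatism separately.

Our proofs borrow several ideas. Lemma 7.1 is the optimality condition of quantile regression (Koenker and Bassett, 1978), and we combine it with exchangeability as Gibbs et al. do. Lemma 7.2 is a variant of the stability of Rashomon sets under changes to the data (Hsu et al., 2026). The function $\kappa$ in Lemma 7.3 is the sensitivity of Langberg and Schulman (2010). Lemma 7.4 follows the tensorization scheme for reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013). The usual noise operator there draws fresh points from the distribution, whereas ours only selects among observed points. For other purposes, Donnelly et al. (2023) resample Rashomon sets, and Kuchibhotla, Balakrishnan and Wasserman (2024) use the range of subsample estimates.

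## 3. Formulation

Let $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, be drawn i.i.d. from an unknown distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Here $\mathcal Y$ is a closed interval, possibly $\mathbb R$. Given new features $\tilde x_1,\dots,\tilde x_m$ with unknown labels $\tilde{\mathbf y}=(\tilde y_1,\dots,\tilde y_m)$, we construct $\mathcal U\subseteq\mathbb R^m$ and solve

$$
\min_\pi\max_{u\in\mathcal U}f(\pi,u)\quad\text{s.t.}\quad F(\pi,u)\in\mathcal K\ \text{ for all }u\in\mathcal U.\tag{2}
$$

We assume that a solution $\pi^*$ exists. No convexity is needed.

Let $\mathcal B_0$ be any class of measurable functions $\mathcal X\to\mathcal Y$. The pinball loss is $l^\tau(b,y)=\tau(y-b)_++(1-\tau)(b-y)_+$, and $l_T^\tau(\beta)$ is the average of $l^\tau(\beta(x),y)$ over a sample $T$. We adopt two usual conventions: $l_T^\tau$ attains its minimum on $\mathcal B_0$ for every finite $T$ and every $\tau\in(0,1)$, and the suprema and events below are jointly measurable.

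Fix quantile levels $1/n\le\delta_p\le1/2\le\delta_q\le1-1/n$ and a confidence parameter $\delta\in(0,1)$. Throughout,

$$\Lambda=\log(2n/\delta).$$

### 3.1. Uncertainty sets from good models

Define the set of good models with tolerance $\lambda$ by

$$
\mathcal B^\tau_\lambda(T)=\left\{\beta\in\mathcal B_0:\ l_T^\tau(\beta)\le l_T^\tau(\beta')+\lambda\|\beta-\beta'\|_\infty\ \text{ for all }\beta'\in\mathcal B_0\right\}.\tag{3}
$$

These are approximate minimizers in the sense of Ekeland (1974). The definition does not require a bounded loss. If the loss is bounded by $M$, any two models are within $2M$ of each other in the supremum norm. Then (3) is contained in the ordinary Rashomon set

$$
\left\{\beta\in\mathcal B_0:\ l_T^\tau(\beta)\le\min_{\mathcal B_0}l_T^\tau+2M\lambda\right\}.\tag{4}
$$

Enlarging the set of good models preserves coverage, so our robustness guarantees also hold for (4).

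Given samples $T_1,\dots,T_N$, put

$$
\overline q(x)=\sup\Big\{\beta(x):\beta\in\bigcup_{b}\mathcal B_\lambda^{\delta_q}(T_b)\Big\},\qquad
\underline q(x)=\inf\Big\{\beta(x):\beta\in\bigcup_{b}\mathcal B_\lambda^{\delta_p}(T_b)\Big\}.
$$

The set $\mathcal U$ is the product over $j$ of the closed intervals with endpoints $\underline q(\tilde x_j)$ and $\overline q(\tilde x_j)$. We consider two choices.

**Construction (a).** Take $N=1$, $T_1=S$ and $\lambda=5\sqrt{\Lambda/n}$.

**Construction (b).** For even $n$, arrange $S$ in $n/2$ consecutive pairs. Form each $T_b$ by keeping one point from every pair, using independent fair coins. Take $N=\lceil(2n/\delta)^{21}\rceil$ and $\lambda=120\Lambda/n$.

### 3.2. Shifts that the class can represent

A *weight* is a measurable $w:\mathcal X\to[0,\infty)$ with $0<\mathbb Ew(x)<\infty$. It defines the shifted distribution $dP_w=(w(x)/\mathbb Ew)\,dP$. If $w$ is the indicator of a group, $P_w$ is $P$ conditioned on that group.

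Write $[\cdot]$ for projection onto $\mathcal Y$. Let $\mathcal W^+$ be the set of weights such that

$$[\beta+tw]\in\mathcal B_0\quad\text{for all }\beta\in\mathcal B_0\text{ and }t>0.$$

Define $\mathcal W^-$ in the same way with $t<0$, and let $\mathcal W=\mathcal W^+\cap\mathcal W^-$. For example:

- If the class has an intercept, then $1\in\mathcal W$. This is the case of no shift.
- If $\mathcal Y=\mathbb R$ and $\mathcal B_0=\mathcal F+V$, with $\mathcal F$ arbitrary and $V$ a linear space of any dimension, then $\mathcal W$ contains every weight in $V$.
- If $\mathcal B_0$ consists of all nondecreasing functions on a partially ordered set, then $\mathcal W^+$ contains every nondecreasing weight.

Neither construction takes the weights as input.

## 4. Robustness guarantee using good models of the full sample

**Theorem 4.1.** *For every $P$ and $\mathcal B_0$, construction (a) has both of the following properties with probability at least $1-\delta$ over $S$.*

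1. *For all $w\in\mathcal W^+$, $P_w(y>\overline q(x))\le1-\delta_q$. For all $w\in\mathcal W^-$, $P_w(y<\underline q(x))\le\delta_p$.*
2. *For every $m$, every problem (2) and all $w_1,\dots,w_m\in\mathcal W$, if the new points $(\tilde x_j,\tilde y_j)$ are drawn independently from $P_{w_j}$, then*

$$
\mathbb P_{\{(\tilde x_j,\tilde y_j)\}}\big(F(\pi^*,\tilde{\mathbf y})\in\mathcal K\big)\ge(\delta_q-\delta_p)^m.
$$

The event of probability $1-\delta$ is the same for all weights, so they may be chosen after seeing $S$. If lowering a coordinate of $u$ never destroys feasibility, as with demand constraints, part (1) also gives the bound $\delta_q^m$ for weights in $\mathcal W^+$.

In particular, for a bounded class with an intercept, the tolerance (1) can be replaced by $10M\sqrt{\log(2n/\delta)/n}$, and Assumption B can be dropped.

The factor $\sqrt{\log n}$ is necessary.

**Theorem 4.2.** *Fix $\tau=\delta_q\in[1/2,1)$ and let $\lambda_n=\frac17\sqrt{\tau(1-\tau)\log n/n}$. There are distributions and linear classes, depending on $n$, with the following property. If construction (a) is run with any tolerance $\lambda\le\lambda_n$, then with probability tending to one, some group of mass at least $1/4$ has an indicator $w\in\mathcal W$ with*

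$$P_w(y>\overline q(x))\ge1-\tau+\lambda_n.$$

For the larger set (4), we know only that a tolerance of order $n^{-1/2}$ is necessary. To see this, take the constant models on $\mathcal Y=[0,1]$ and Bernoulli labels with mean $1-\tau+1/n$. If $\hat p$ is the sample mean, the loss of the constant $b$ is $\tau\hat p+b(1-\tau-\hat p)$. At additive tolerance $t/\sqrt n$, the label $1$ is left uncovered with probability tending to $\Phi(-t/\sqrt{\tau(1-\tau)})$, where $\Phi$ is the standard normal distribution function.

## 5. Robustness guarantee using good models of half-samples

In construction (a), the tolerance has to account for the sampling variation of the fit. Resampling can do that job instead, at a much lower cost in width.

**Theorem 5.1.** *For every $P$ and $\mathcal B_0$, both conclusions of Theorem 4.1 hold for construction (b), with probability at least $1-\delta$ over $S$ and the coins.*

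The theorem does not assume that resampling is consistent, or that the fit is stable or asymptotically normal. Its proof uses a general fact about i.i.d. samples. If a property of $n/2$ observations has probability at least $1/n$, then with high probability an inverse-polynomial fraction of the half-samples of $S$ acquire it after $O(\Lambda)$ points are changed.

We have not optimized the constants. The number of refits is polynomial in $n/\delta$ and independent of the class, but the stated value is too large for direct use.

## 6. Size of the uncertainty sets

If a class can represent every group, distribution-free coverage forces uninformative intervals (Vovk, 2012; Barber et al., 2021). Bounds on size therefore need assumptions, although the robustness guarantees do not.

In this section we use construction (b) and write $\tau=\delta_q$. Each $T_b$ is an i.i.d. sample of size $n/2$. For every class, point $x$ and threshold $t$, a union bound gives

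$$
\mathbb P(\overline q(x)>t)\le N\,\mathbb P\big(\beta(x)>t\text{ for some }\beta\in\mathcal B^\tau_\lambda(T_1)\big).\tag{5}
$$

Since $\log N=O(\Lambda)$, an exponential tail bound at a single point transfers to $\overline q$ at logarithmic cost. We give two applications.

**Theorem 6.1.** *Let $x$ be uniform on $[0,1]^d$, let $\mathcal Y=\mathbb R$, and let $\mathcal B_0$ consist of all measurable, coordinatewise nondecreasing functions. Let $L\ge1$. Suppose that the conditional quantile $\mu^\tau$ is nondecreasing and $L$-Lipschitz for $\|\cdot\|_\infty$, and that*

$$P(y<\mu^\tau(x)+s\mid x)\ge\tau+s/L\qquad\text{for }0<s\le1/L.$$

*There is a constant $C_1=C_1(d,L)$ such that, if $h=(C_1\Lambda^d/n)^{1/(2d+1)}\le1/L$, then for each $x_0\in[0,1-h]^d$, with probability at least $1-\delta$,*

$$\overline q(x_0)\le\mu^\tau(x_0)+(L+1)h.$$

Here Theorem 5.1 gives one-sided coverage conditional on every upper set of positive mass. For $d\ge2$ these groups have infinite VC dimension, so the finite-dimensional bounds of Section 2 do not apply.

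**Theorem 6.2.** *Let $\mathcal Y=\mathbb R$ and $\mathcal B_0=\{\theta^T\phi:\theta\in\mathbb R^d\}$, where $\mathbb E\phi\phi^T=I$ and $\|\phi(x)\|_2^2\le K$ for all $x$. Suppose $y=\theta_*^T\phi(x)+e$ with $P(e\le0\mid x)=\tau$. Suppose that the conditional density of $e$ is $L$-Lipschitz, is at most $L$, and is at least $1/L$ at zero. There are $c,C>0$, depending only on $L$, such that if $K^6\Lambda\le cn$, then for each $x_0$, with probability at least $1-\delta$,*

$$|\overline q(x_0)-\theta_*^T\phi(x_0)|\le C\|\phi(x_0)\|_2\sqrt{\Lambda/n}.$$

For fixed $\tau$ this is $O(\sqrt\Lambda)$ standard errors of a single fit. A confidence ellipsoid for $\theta_*$ costs order $\sqrt d$ standard errors.

### 6.1. Insights and Comparison of Main Results

Our sets need not contain the best-in-class model. Let $x$ be uniform on $[0,1]$ and let $y=\pm1$ be an independent fair sign. Let $\mathcal F$ consist of the zero function and all functions that equal $1/2$ on $(1/2,1]$ and, on $[0,1/2]$, vanish except for finitely many values $\pm1$.

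With an intercept added and $\tau>1/2$, the best-in-class quantile model is the constant $1$, with risk $1-\tau$. A function that memorizes the training labels, shifted up by $1/2$, has training loss tending to $\frac34(1-\tau)$. So any vanishing tolerance excludes the best-in-class model, yet Theorem 4.1 applies.

The same example shows that the Rademacher term cannot be dropped from the mean-regression method of Tulabandhula and Rudin (2014, Theorem 6.1). Under squared loss on $\mathcal F$, the best model is $0$ and its residuals are bounded by $1$. Its training loss is $1$, while the minimum tends to $5/8$. With a vanishing tolerance, the resulting interval on $(1/2,1]$ is $[-1/2,3/2]$, which misses half the labels there.

For quantile models, a fixed set of *observations* takes over the role of the best-in-class model. These are the points that are almost never covered, even when added to the training data. Their mass is less than $1-\tau$ under every representable shift. Every other point is covered by some good model with overwhelming probability. That model may vary from point to point, which is why uniform convergence is not needed.

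## 7. Proofs

We begin with three lemmas that serve both robustness guarantees. Write $\alpha=1-\tau$.

**Lemma 7.1.** *If $\beta$ minimizes $l_T^\tau$ and $w\in\mathcal W^+$, then*

$$\sum_{(x,y)\in T}w(x)\mathbf 1[y>\beta(x)]\le\alpha\sum_{(x,y)\in T}w(x).$$

*Proof.* Replace $\beta$ by $[\beta+tw]$ for small $t>0$. At a sample point with $y>\beta(x)$, the loss falls by $\tau tw(x)$. At any other sample point, it rises by at most $\alpha tw(x)$. The total change is nonnegative, which gives the claim. ∎

**Lemma 7.2.** *Let $T$ have size $\nu$, and let $T'$ be obtained from $T$ by a total of $a$ insertions and deletions. If $a+\nu|\tau'-\tau|\le\nu\lambda$, then every minimizer $\beta$ of $l_{T'}^{\tau'}$ belongs to $\mathcal B^\tau_\lambda(T)$.*

*Proof.* Fix $\beta'\in\mathcal B_0$ and let $D=\|\beta-\beta'\|_\infty$, which we may assume finite. The differences $l^{\tau'}(\beta(x),y)-l^{\tau'}(\beta'(x),y)$ are bounded by $D$ in absolute value, and their sum over $T'$ is nonpositive. Their sum over $T$ is thus at most $aD$. Since $l^{\tau'}(b,y)-l^\tau(b,y)=(\tau'-\tau)(y-b)$, changing the level to $\tau$ adds at most $\nu|\tau'-\tau|D$. ∎

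For $A\subseteq\mathcal Z^\nu$, let $\operatorname{dist}(T,A)$ be the least number of points of $T$ that must be replaced to obtain an element of $A$.

**Lemma 7.3.** *Let $\tau=\delta_q$. Let $T_1,\dots,T_N$ be possibly dependent samples of size $\nu\le n$, with $T_1\sim P^\nu$. Let $k\ge6$ be an integer with $2^{-k}\le\epsilon$ and $2k+2\le\nu\lambda$. Suppose that*

$$
\mathbb P\Big(\min_b\operatorname{dist}(T_b,A)>k\Big)\le\epsilon\qquad\text{whenever }P^\nu(A)\ge1/n.\tag{6}
$$

*Then, with probability at least $1-n^3\epsilon$, we have $P_w(y>\overline q(x))\le\alpha$ for all $w\in\mathcal W^+$.*

*Proof.* Normalize the weights so that $\mathbb Ew=1$. For fixed $z=(x,y)$, let $p(z)=\mathbb P(y>\overline q(x))$, where the probability is over the samples.

*Step 1: a fixed set of hard points.* Put $\alpha'=\alpha(1-1/n)^2$ and $\tau'=1-\alpha'$. Let $A_z$ be the set of $T\in\mathcal Z^\nu$ for which some minimizer of $l^{\tau'}_{(T,z)}$ satisfies $\beta(x)\ge y$. Define the nonrandom set

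$$\mathcal H=\{z:P^\nu(A_z)<1/n\}.$$

Draw $\nu+1$ i.i.d. points. Let $I_i$ indicate that every level-$\tau'$ minimizer on these points has $\beta(x_i)<y_i$. Lemma 7.1, applied to any one minimizer, gives $\sum_iw(x_i)I_i\le\alpha'\sum_iw(x_i)$. Taking expectations and using symmetry,

$$\mathbb E_z\big[w(x)(1-P^\nu(A_z))\big]\le\alpha'.$$

Consequently,

$$P_w(\mathcal H)\le\alpha(1-1/n)\qquad\text{for every }w\in\mathcal W^+.\tag{7}$$

*Step 2: other points are rarely missed.* Suppose $\operatorname{dist}(T_b,A_z)\le k$. Then at most $2k+1$ insertions and deletions turn $T_b$ into a sample that has a level-$\tau'$ minimizer with $\beta(x)\ge y$. Also $\nu(\tau'-\tau)\le2\alpha\nu/n\le1$. By Lemma 7.2 this minimizer is good for $T_b$, so $\overline q(x)\ge y$. Hence (6) gives

$$p(z)\le\epsilon\qquad\text{for }z\notin\mathcal H.\tag{8}$$

*Step 3: points of large weight are missed still more rarely.* Fix $z$ and $w\in\mathcal W^+$ with $w(x)>0$. For the points of $T_1$, set $u_i=\min(1,w(x_i)/w(x))$.

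Suppose $\sum_iu_i<k$. Delete from $T_1$ the points with $w(x_i)>w(x)$, of which there are fewer than $k$, and insert $k$ copies of $z$. These copies carry more than half the total weight of the new sample. Since $\alpha\le1/2$, Lemma 7.1 forces every level-$\tau$ minimizer on it to satisfy $\beta(x)\ge y$. Lemma 7.2 then gives $\overline q(x)\ge y$.

The $u_i$ are independent and lie in $[0,1]$, and their sum has mean at most $n/w(x)$. Chernoff's bound yields

$$
p(z)\le\mathbb P\Big(\sum_iu_i\ge k\Big)\le\Big(\frac{en}{k\,w(x)}\Big)^k\le\epsilon\Big(\frac n{w(x)}\Big)^k.\tag{9}
$$

*Step 4: all weights at once.* Let $\kappa$ be the essential supremum of the family of normalized weights in $\mathcal W^+$. Thus $\kappa$ is the pointwise supremum of a countable subfamily, and each member satisfies $w\le\kappa$ almost everywhere. Inequality (9) holds with $\kappa$ in place of $w$.

Use (8) where $\kappa\le n$ and (9) where $\kappa>n$. With the convention $\infty\cdot0=0$, we get $\kappa(x)p(z)\le n\epsilon$ for all $z\notin\mathcal H$. By Tonelli's theorem, the random variable

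$$X=\int_{\mathcal Z\setminus\mathcal H}\kappa(x)\mathbf 1[y>\overline q(x)]\,dP(z)$$

has mean at most $n\epsilon$. Since $\alpha\ge1/n$, Markov's inequality gives $X\le\alpha/n$ with probability at least $1-n^3\epsilon$. On this event, (7) shows that every $w\in\mathcal W^+$ satisfies

$$P_w(y>\overline q(x))\le P_w(\mathcal H)+X\le\alpha.\qquad∎$$

### 7.1. Proof of Theorem 4.1

If $\lambda\ge1$, every model is good, because the loss is 1-Lipschitz. Then $\overline q(x)=\sup\mathcal Y$ wherever some $w\in\mathcal W^+$ is positive, and the claim for $\overline q$ is immediate.

Suppose $\lambda<1$, so that $n>25\Lambda$. Take $\nu=n$, $\epsilon=e^{-3\Lambda}$ and $k=\lceil2\sqrt{n\Lambda}\rceil$. Since $\Lambda>1$, we have $k>10\Lambda>6$, $2^{-k}\le\epsilon$ and $2k+2\le5\sqrt{n\Lambda}=n\lambda$.

Let $P^n(A)\ge1/n$ and $G=\operatorname{dist}(S,A)$. Replacing one point changes $G$ by at most $1$. By McDiarmid's (1989) inequality, each one-sided deviation of $G$ from its mean by at least $t$ has probability at most $e^{-2t^2/n}$. Since $\mathbb P(G=0)\ge1/n$, it follows that $\mathbb EG\le\sqrt{n\Lambda/2}$. So, with probability at least $1-\epsilon$,

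$$G\le(1+\sqrt3)\sqrt{n\Lambda/2}\le k.$$

This is (6). By Lemma 7.3, the claim for $\overline q$ fails with probability at most $n^3\epsilon\le\delta/2$. Replacing $(y,\beta,\tau)$ by $(-y,-\beta,1-\tau)$ gives the claim for $\underline q$, and a union bound proves part (1).

On the event in part (1), each new label lies in its interval with probability at least $\delta_q-\delta_p$. These events are independent given the training data, and $\pi^*$ is feasible whenever they all occur. This proves part (2). ∎

### 7.2. Proof of Theorem 4.2

The good set grows with the tolerance, so take $\lambda=\lambda_n$. Let $J=\lfloor n^{1/4}\rfloor$. Let $\mathcal X$ be the disjoint union of the cube $\{0,1\}^J$ and the set $\{1,\dots,J\}$. Each part has mass $1/2$, spread uniformly. Let $w_j$ be the $j$th coordinate on the cube and the indicator of $j$ on the second part. Let $\mathcal Y=\mathbb R$ and $\mathcal B_0=\operatorname{span}(w_1,\dots,w_J)$.

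Draw $B\sim\text{Bernoulli}(\alpha+\lambda)$ independently of $x$. Set $y=2n(2B-1)$ on the cube and $y=B$ elsewhere. For the training sample, define

$$
\xi_i=\alpha-B_i,\qquad C_j=\sum_{i:\,x_i\in\text{cube}}w_j(x_i)\xi_i,\qquad D_j=\sum_{i:\,x_i=j}\xi_i,\qquad n_j=\#\{i:x_i=j\}.
$$

*Good models are bounded.* Compare a good model $\beta=\sum_jc_jw_j$ with $0$. At a point of the cube, the loss difference is at least $\xi_i\beta(x_i)$, by convexity. At a point with $x_i=j$, it is at least $\alpha|c_j|-1$. Since $\|\beta\|_\infty\le\sum_j|c_j|$, definition (3) gives

$$\sum_j(\alpha n_j-|C_j|-n\lambda)|c_j|\le n.$$

By Chebyshev's inequality and a union bound, with probability tending to one, $n_j\ge n/(4J)$ and $|C_j|\le n^{2/3}$ for all $j$. For large $n$ every bracket is then at least $1$. So every good model has $\|\beta\|_\infty\le n$.

*A condition for failure.* Work on this event. If a good model has $c_j>0$, then for small $t>0$,

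$$n\big(l_S^\tau(\beta)-l_S^\tau(\beta-tw_j)\big)\ge t(C_j+D_j),$$

so $C_j+D_j\le n\lambda$. Therefore, if $C_j+D_j>n\lambda$, every good model has $c_j\le0$. In that case every point of group $j$ with $B=1$ lies above $\overline q$, and $P_{w_j}(y>\overline q(x))\ge\alpha+\lambda$.

*The condition holds for some $j$.* On the cube write $w_j(x_i)=(1+\sigma_{ij})/2$, where the $\sigma_{ij}$ are independent fair signs. Then

$$C_j=\tfrac12\sum_{\text{cube}}\xi_i+\tfrac12\sum_{\text{cube}}\sigma_{ij}\xi_i.$$

The first term is $-n\lambda/4+O_P(\sqrt n)$. Also $\max_j|D_j|=O_P(\sqrt n)$, because $\mathbb E\sum_jD_j^2\le n+n^2\lambda^2/(4J)=O(n)$.

Condition on the $B_i$ and on which points lie in the cube. The sums $\sum_{\text{cube}}\sigma_{ij}\xi_i$ are then independent over $j$, with variance $v=(1+o_P(1))n\alpha\tau/2$. By the Berry–Esseen theorem, each exceeds $\sqrt{v\log n/3}$ with probability at least $n^{-1/6-o(1)}$. There are $\lfloor n^{1/4}\rfloor$ of them, so one does with probability tending to one. Hence

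$$\max_j(C_j+D_j)\ge\Big(\frac1{\sqrt{24}}-\frac1{28}-o_P(1)\Big)\sqrt{\alpha\tau n\log n}.$$

Since $1/\sqrt{24}-1/28>1/7$, this exceeds $n\lambda$ with probability tending to one. ∎

### 7.3. Proof of Theorem 5.1

Let $S$ consist of $\nu$ pairs of i.i.d. points. For $\sigma\in\{0,1\}^\nu$, let $S_\sigma$ be the half-sample that $\sigma$ selects, and let $\mathbb E_\sigma$ denote the uniform average over $\sigma$. For a positive random variable $X$ and $r\ne0$, write $\|X\|_r=(\mathbb EX^r)^{1/r}$.

**Lemma 7.4 (Reverse hypercontractivity for half-samples).** *Suppose $g:\mathcal Z^\nu\to(0,\infty)$ changes by a factor of at most $2$ when one argument is replaced. Then, for every $P$, with $T\sim P^\nu$,*

$$\|\mathbb E_\sigma\,g(S_\sigma)\|_{-1/5}\ge\|g(T)\|_{1/5}.$$

*Proof.* First let $\nu=1$. Define $\psi(v)=(2v/(1-v))^{1/5}$. Its second derivative has the sign of $v-2/5$, and its tangent at $v=1/3$ is $1+\frac9{10}(v-\frac13)$. By concavity, $\psi$ lies below this tangent on $(0,2/5]$. By convexity it also does so on $[2/5,1/2]$, because $\psi(1/2)=2^{1/5}<1.15$.

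Let $a_1,a_2,a_3$ be independent copies of $g(z)$, and put $v_i=a_i/(a_1+a_2+a_3)$. The factor-two condition gives $v_i\le1/2$. Since the $v_i$ sum to $1$, the tangent bound gives $\sum_i\psi(v_i)\le3$. By independence and symmetry,

$$\mathbb E\big[a_1^{1/5}\big]\ \mathbb E\Big[\Big(\frac{a_2+a_3}2\Big)^{-1/5}\Big]=\mathbb E\psi(v_1)\le1.$$

This is the claim for $\nu=1$.

For $\nu>1$, fix all pairs but the first and call them $S'$. The function $z\mapsto\mathbb E_{\sigma'}g(z,S'_{\sigma'})$ satisfies the factor-two condition. Apply the case $\nu=1$, and then the concavity of $\|\cdot\|_{1/5}$ on positive functions:

$$
\|\mathbb E_\sigma g(S_\sigma)\|_{-1/5,\ \text{first pair}}
\ge\|\mathbb E_{\sigma'}g(\cdot,S'_{\sigma'})\|_{1/5}
\ge\mathbb E_{\sigma'}\,g'(S'_{\sigma'}),
$$

where $g'(T')=\|g(\cdot,T')\|_{1/5}$. The function $g'$ also satisfies the factor-two condition. Take $\|\cdot\|_{-1/5}$ over $S'$ and apply the induction hypothesis to $g'$. Since $\|g'\|_{1/5}=\|g\|_{1/5}$, the lemma follows. ∎

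We return to the theorem. As in Section 7.1, we may assume $\lambda<1$. Then $n>120\Lambda$, which implies $\Lambda>5$. Take $\nu=n/2$, $\epsilon=e^{-3\Lambda}$ and $k=\lceil29\Lambda\rceil$. We have $2^{-k}\le e^{-20\Lambda}$ and $2k+2\le60\Lambda=\nu\lambda$.

Let $P^\nu(A)\ge1/n$. Put $g=2^{-\operatorname{dist}(\cdot,A)}$ and $\Psi=\mathbb E_\sigma g(S_\sigma)$. Since $\mathbb Eg^{1/5}\ge1/n$, Lemma 7.4 gives $\mathbb E\Psi^{-1/5}\le n$. By Markov's inequality,

$$\mathbb P(\Psi<e^{-20\Lambda})\le ne^{-4\Lambda}\le\epsilon/2.$$

Whenever $\Psi\ge e^{-20\Lambda}$, we have

$$\mathbb P_\sigma(\operatorname{dist}(S_\sigma,A)\le k)\ge\Psi-2^{-k-1}\ge\tfrac12e^{-20\Lambda}.$$

Given such an $S$, the chance that all $N\ge e^{21\Lambda}$ half-samples are farther than $k$ from $A$ is at most $\exp(-e^\Lambda/2)\le\epsilon/2$. This proves (6). Lemma 7.3 now gives both conclusions, as in Section 7.1. ∎

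### 7.4. Proof of Theorem 6.1

Fix one half-sample $T$, and write $\hat{\mathbb E}$ for the average over it. By (5), it suffices to bound all of its good models with failure probability at most $e^{-23\Lambda}$. The constants $c,C$ below depend only on $d$ and $L$.

Let $a=x_0+h\mathbf 1$, let $Q$ be the box $[0,a]$, and let $t=\mu^\tau(a)+h\le\mu^\tau(x_0)+(L+1)h$. The variable $\zeta=\mathbf 1[y<t]-\tau$ satisfies $\mathbb E[\zeta\mid x]\ge h/L$ on $Q$.

Suppose a good model has $\beta(x_0)\ge t$. Then $D=\{x\in Q:\beta(x)\ge t\}$ is an upper set of $Q$ with volume $|D|\ge h^d$. Define $\beta'=\min(\beta,\max(\beta,t)-s)$ on $Q$, and $\beta'=\beta$ elsewhere. This function is nondecreasing, and $\|\beta-\beta'\|_\infty\le s$. For small $s>0$, it lowers the predictions at the sample points in $D$ by $s$ and leaves the others unchanged. So (3) implies

$$\hat{\mathbb E}[\zeta\mathbf 1_D]\le\lambda.\tag{10}$$

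We show that, with high probability, no upper set of $Q$ of volume at least $h^d$ satisfies (10).

In the coordinates $v=a-x$, the set $D$ is a lower set. Cut each axis at the points $(1+\gamma)^j/n$, $j\ge0$, where $\gamma=ch$. This divides $Q$ into cells, with at most $r\le C\Lambda/h$ intervals per axis. Let $D^-$ be the union of the cells contained in $D$, and $D^+$ the union of those that meet $D$. Outside the set $\{\min_iv_i<1/n\}$, we have $(1+\gamma)^{-1}D\subseteq D^-$ and $D^+\subseteq(1+\gamma)D$. So, for small $c$ and large $C_1$,

$$|D^+\setminus D^-|\le\big((1+\gamma)^d-(1+\gamma)^{-d}\big)|D|+\frac dn\le\frac h{4L}|D|.$$

The function $g=\zeta\mathbf 1_{D^-}-\mathbf 1_{D^+\setminus D^-}$ satisfies

$$g\le\zeta\mathbf 1_D,\qquad|g|\le1,\qquad\mathbb Eg\ge\frac h{2L}|D|,\qquad\mathbb Eg^2\le2|D|.$$

Bernstein's inequality gives $\mathbb P(\hat{\mathbb E}g\le h^{d+1}/(4L))\le\exp(-cnh^{d+2})$.

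A lower set of cells is determined by its height in each of at most $r^{d-1}$ columns. So there are at most $(r+1)^{2r^{d-1}}\le\exp(C\Lambda^dh^{1-d})$ pairs $(D^-,D^+)$. Since $nh^{d+2}=C_1\Lambda^dh^{1-d}$, the total failure probability is at most $e^{-23\Lambda}$ for large $C_1$. For large $C_1$ we also have $h^{d+1}/(4L)>\lambda$, which rules out (10). ∎

### 7.5. Proof of Theorem 6.2

We use the convexity argument of Hjort and Pollard (1993). Fix one half-sample $T$. We will exclude three events, each of probability at most $e^{-23\Lambda}$. This suffices because $3Ne^{-23\Lambda}\le\delta$. All constants depend only on $L$, and $K\ge d\ge1$.

Let $G(h)$ be the training loss of $\theta_*+h$ minus that of $\theta_*$. Knight's (1998) identity gives $G(h)=\xi^Th+\hat{\mathbb E}g_h$, where

$$
\xi=\hat{\mathbb E}\big[\phi\,(\mathbf 1[e\le0]-\tau)\big],\qquad
g_h=\int_0^{\phi^Th}\big(\mathbf 1[e\le s]-\mathbf 1[e\le0]\big)\,ds.
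$$

Let $f_0(x)$ be the conditional density of $e$ at zero. Put $\Sigma=\mathbb E[f_0\phi\phi^T]\succeq I/L$ and $h_0=-\Sigma^{-1}\xi$. Set

$$r=C_2\sqrt{K\Lambda/n},\qquad b=\sqrt K\,r,\qquad\rho=3\sqrt{L\Lambda/n}.$$

For large $C_2$ we have $\rho\le r/2$. Since $\mathbb E\|\xi\|_2\le\sqrt{2K/n}$, McDiarmid's inequality also gives $\|h_0\|_2\le r/2$ outside the first event.

For $\|h\|_2\le r$, the variable $g_h$ is a 1-Lipschitz function of $\phi^Th\,\mathbf 1[|e|\le b]$ that vanishes at zero. Therefore $|g_h|\le b$ and $\mathbb Eg_h^2\le2Lbr^2$. By symmetrization and contraction, $Z=\sup_{\|h\|_2\le r}|\hat{\mathbb E}g_h-\mathbb Eg_h|$ has mean at most $Cr\sqrt{bK/n}$.

Talagrand's inequality (Bousquet, 2002) states that, for $\nu$ observations and functions bounded by $b$ with second moments at most $v$, we have $Z\le C_0(\mathbb EZ+\sqrt{vt/\nu}+bt/\nu)$ with probability at least $1-e^{-t}$. Here $C_0$ is absolute. Apply it with $t=23\Lambda$. The Lipschitz condition on the density gives $|\mathbb Eg_h-\frac12h^T\Sigma h|\le Lbr^2/6$. For small $c$ we have $b\le1$, and so, outside the second event,

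$$
\sup_{\|h\|_2\le r}\Big|G(h)-\xi^Th-\tfrac12h^T\Sigma h\Big|\le CK\sqrt b\,\frac\Lambda n.
$$

Now $K\sqrt b=\sqrt{C_2}\,(K^6\Lambda/n)^{1/4}$. For small $c$, the right side is at most $\Lambda/n$, and also $\lambda b\le\Lambda/n$. On the sphere $\|h-h_0\|_2=\rho$ it follows that

$$G(h)-G(h_0)\ge\frac{\rho^2}{2L}-\frac{2\Lambda}n>\lambda\sqrt K\rho.$$

By convexity, $G(h)-G(h_0)>\lambda\sqrt K\|h-h_0\|_2$ outside the sphere as well. Since $\|\phi^T(h-h_0)\|_\infty\le\sqrt K\|h-h_0\|_2$, every good model has $\|h-h_0\|_2<\rho$.

Finally, $\phi(x_0)^Th_0$ is an average of centered i.i.d. variables. They have variance at most $L^2\|\phi(x_0)\|_2^2$ and absolute value at most $L\sqrt K\|\phi(x_0)\|_2$. As $K\Lambda\le n$, Bernstein's inequality gives $|\phi(x_0)^Th_0|\le C\|\phi(x_0)\|_2\sqrt{\Lambda/n}$ outside the third event. Adding $\rho\|\phi(x_0)\|_2$ bounds the error at $x_0$ of every good model, and hence that of $\overline q$. ∎

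## 8. Conclusion

We gave two constructions of uncertainty sets from good quantile models, each with a tolerance that does not depend on the model class. Both attain nominal coverage for the realized training sample, under all representable shifts at once. The complexity of the class affects how wide the sets are, but it need not be known, estimated or bounded for the policy to be robust. Two questions remain open: whether the factor $\sqrt{\log n}$ is necessary for the ordinary Rashomon set (4), and how few half-samples suffice in Theorem 5.1.
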